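\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tmix}{\tau_2^{\mathrm{MAO}}(\epsilon;\mu_0)}

\title{On Mixing Times of the Metropolized Algorithm with Optimization Step (MAO):
A Proof Without Conductance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the mixing time bounds of Khribch, Deligiannidis and
Paulin for MAO on thin tailed, strongly log-concave targets, including their
doubly logarithmic dependence on the warmness. We regularize the density of
the chain by taking an infimum over a ball and averaging over the radius. The
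classical log-Sobolev inequality, applied to the result, shows that
$\log(1+\chi^2)$ decreases geometrically. No isoperimetric inequality,
conductance or spectral profile is needed. The proof also lowers the general
dimension dependence from $d^{\alpha-1}$ to $d^{\alpha/2}$. The constants in the
original statements must depend on the concentration radius of the target, and
we give this dependence with its optimal power.
\end{abstract}

\section{Introduction}
Metropolis--Hastings chains are a standard way to sample from a density known
only up to a constant, and a basic question is how many steps they need. When
the tails of the target are thinner than Gaussian, proposals that follow the
gradient overshoot. Khribch, Deligiannidis and Paulin~\cite{KDP} therefore
introduced MAO, whose proposal drifts linearly towards a precomputed mode, and
bounded its mixing time. This paper gives a simpler proof of their bounds.

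\subsection{Problem set up and related work}
The target $\Pi$ has density $\pi\propto e^{-f}$ on $\R^d$, where $f$ is strongly
convex and its Hessian may grow like $\|x\|^{\alpha-2}$.
Following~\cite{DCWY}, the proof in~\cite{KDP} uses Taylor expansion and
Gaussian tail bounds to show that most proposals are accepted, so that the
transitions from nearby points overlap. Andrieu, Lee, Power and
Wang~\cite{ALPW} found an easier way to obtain such an overlap for Metropolis
chains. They order the two points by their potential, and use the symmetry of
the Gaussian increment to discard the gradient term. We borrow both devices.
Power~\cite{Power} studies random walk Metropolis for steep potentials.

The work closest to ours is that of Andrieu and Power~\cite{AP}. They avoid
conductance by splitting a function into a smooth part and a remainder, both
controlled by the Dirichlet form of the chain, and our proof has the same
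outline. Their smooth part is an average against an auxiliary kernel. This
kernel must be dominated by the chain, be weakly differentiable in the starting
point and have bounded Fisher information, and it requires a special
construction when $\nabla f$ is unbounded. An earlier transfer of Sobolev
inequalities between scales, for locally doubling measures, is due to
Tessera~\cite{Tessera}.

\subsection{On mixing times and initialization}
The transfer theorem of~\cite{AP} concerns Poincar\'e and weak Poincar\'e
inequalities, which cost a factor $\log\beta$ from a $\beta$-warm start. The
factor $\log\log\beta$ in~\cite{KDP} comes from the framework of Chen, Dwivedi,
Wainwright and Yu~\cite{CDWY}, later refined in~\cite{ALPW}. That framework has
four stages. One proves a log-isoperimetric inequality, combines it with the
overlap to bound the conductance profile, passes to the spectral profile by a
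Cheeger inequality, and integrates the spectral profile as in~\cite{GMT}.

\subsection{Contributions}
We replace these four stages by one elementary lemma (Lemma~\ref{lem:smooth})
and one use of the log-Sobolev inequality. The lemma builds the smooth part
from the overlap alone, so no auxiliary kernel or Fisher information estimate
is needed either. The argument covers an inexact mode with no extra work.

The remaining ingredients are familiar. The hypothesis of
Lemma~\ref{lem:smooth} is Haj{\l}asz's two-point inequality~\cite{Hajlasz} at a
fixed scale, and its proof applies the usual cutoff
$\min\{1,\operatorname{dist}(x,S)/\delta\}$ to all level sets at once. Using
conservation of mass to speed up the decay of a variance is Nash's
method~\cite{DSC}. The geometric decay of $\log(1+\chi^2)$ under a log-Sobolev
inequality is known for the Langevin diffusion~\cite{VW}.

\section{Background}

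\subsection{Terminology and assumptions}
As in~\cite{KDP}, the minimum of $f$ is $f(0)=0$. We take the strong convexity
constant $m$ in $(0,1]$, decreasing it if necessary. We write
$\mu(g)=\int g\,d\mu$, and $a\lesssim b$ means that $a\le Cb$ for a universal
constant $C$.

\paragraph{Assumptions on $\Pi$.}
Let $\alpha\ge2$ and $\gamma>0$.
\begin{enumerate}[label=(\Alph*)]
\item\label{A} The potential $f$ is $m$-strongly convex, and
$\|\nabla^2f(x)\|\le K_2(1+\|x\|^{\alpha-2})$ for all $x$.
\item\label{B} Assumption~\ref{A} holds, and there is a function $\tau\ge1$ such
that $\Pi\big(\|x\|>\tau(s)d^{1/\gamma}\big)\le s$ for $0<s\le\frac12$.
\end{enumerate}
These follow from the assumptions with the same labels in~\cite{KDP}, after
replacing $\tau$ by $\max\{\tau,1\}$.\footnote{There, (B) asks for a convex set
of mass at least $1-s$ that contains the mode and has diameter at most
$\tau(s)d^{1/\gamma}$. The exponent is misprinted as $\gamma$ in the definition,
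and is $1/\gamma$ in the proofs.}

\subsection{Warmness and mixing time}
A distribution $\mu_0$ is \emph{$\beta$-warm} if $\mu_0\le\beta\Pi$. If $\mu_n$ is
the law of the chain after $n$ steps, the $\mathcal L_2$ mixing time is
\[
\tau_2(\epsilon;\mu_0)=\inf\{n\ge0:\ \Var_\Pi(d\mu_n/d\Pi)\le\epsilon^2\}.
\]

\section{MAO Algorithm}
Fix a step size $h>0$ and an approximation $\tilde x$ of the mode. From $x$, MAO
proposes a point with law $Q_x=\mathcal N(x-h(x-\tilde x),2hI_d)$, whose density
we denote by $q(x,\cdot)$, and applies the Metropolis--Hastings rule. Expanding
the squares in $q$ gives
\[
\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}=e^{V(x)-V(y)},\qquad
V(x)=f(x)-\frac{2-h}{4}\|x-\tilde x\|^2 .
\]
Accepted moves thus have density
\[
w(x,y)=q(x,y)\min\{1,e^{V(x)-V(y)}\},
\]
and $\pi(x)w(x,y)$ is symmetric. As in~\cite{KDP}, the chain is $\frac12$-lazy.
Its transition operator $P$ is therefore self-adjoint on $L^2(\Pi)$ with
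spectrum in $[0,1]$, and
\begin{equation}\label{eq:dirichlet}
\langle u,(I-P)u\rangle=\frac14\iint\big(u(y)-u(x)\big)^2w(x,y)\,dy\,\Pi(dx).
\end{equation}

\section{Main Results}
From now on $\epsilon\in(0,1)$, the initial distribution $\mu_0$ is
$\beta$-warm, $C$ is a universal constant, and
\[
s=\frac{\epsilon^2}{3\beta},\qquad
\ell=\log\Big(\frac{\log\max\{\beta,3\}}{\epsilon}\Big),\qquad
r=1+\max\bigg\{\Big(\frac{\log(1/s)}{d}\Big)^{1/4},
\Big(\frac{\log(1/s)}{d}\Big)^{1/2}\bigg\}.
\]

\subsection{Mixing time bounds for MAO}
The following are Theorems 1 and 2 of~\cite{KDP}, with the constants specified.
Both are stated for $\tilde x=0$.

\begin{thm}\label{thm:A}
Suppose that Assumption~\ref{A} holds. There is $c_1=c_1(\alpha,K_2,m)$ such
that, for every $c_A\ge c_1r^{\alpha-1}d^{1-\alpha/2}$, MAO with step size
$h=1/(c_A\,r\,d^{\alpha-1})$ satisfies
\[
\tmix\le\frac Cm\,c_A\,r\,d^{\alpha-1}\,\ell .
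\]
\end{thm}

\begin{thm}\label{thm:B}
Suppose that Assumption~\ref{B} holds. Write $\tau=\tau(s)$ and
\[
\omega=\max\Big\{\frac{2(\alpha-1)}{\gamma},\frac{\gamma+\alpha-2}{\gamma}\Big\},
\qquad
\omega_0=\max\Big\{\frac{\alpha}{\gamma},\frac{\gamma+\alpha-2}{\gamma}\Big\}\le\omega .
\]
There is $c_2=c_2(\alpha,K_2)$ such that, for every
$c_B\ge c_2\tau^{\alpha-1}d^{\omega_0-\omega}$, MAO with step size
$h=1/(c_B\,\tau\,d^{\omega})$ satisfies
\[
\tmix\le\frac Cm\,c_B\,\tau\,d^{\omega}\,\ell .
\]
\end{thm}

\paragraph{Discussion of the bounds.}
The proof in~\cite{KDP} treats $r$ and $\tau$ as constants. Whenever they are
bounded, $c_A$ and $c_B$ above can be chosen independently of $d$, $\beta$ and
$\epsilon$, and we obtain the step sizes and rates of that paper. In
Theorem~\ref{thm:A} a fixed $c_A$ works in the whole range
$\log(\beta/\epsilon)=O(d^{2-1/(\alpha-1)})$. For $\alpha>2$ this includes the
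feasible start of~\cite{KDP}, which has $\log\beta=O(d\log d)$. The smallest
permitted $c_A$ and $c_B$ give mixing times of order
\[
r^\alpha d^{\alpha/2}\,\ell\qquad\text{and}\qquad\tau^\alpha d^{\omega_0}\,\ell .
\]

\subsection{Controlling the optimization error}
Both theorems are special cases of the next one. It also shows that the mode
need only be located to within the concentration radius.

\begin{thm}\label{thm:main}
Let $f$ be $m$-strongly convex. Let $R>0$ and $L\ge1$ be such that
$\Pi(\|x\|>R)\le s$ and $\nabla f$ is $L$-Lipschitz on $\{\|x\|\le3R+1\}$. If
\[
\|\tilde x\|\le R\qquad\text{and}\qquad0<h\le\frac1{200L(d+R^2)},
\]
then $\tmix\le C\ell/(mh)$.
\end{thm}

\subsection{On the constants}
Our statements differ from the printed ones in three ways: $\beta$ is replaced
by $\max\{\beta,3\}$ in the logarithm, $c_A$ and $c_B$ may have to grow with $r$
and $\tau$, and the bounds carry a factor $C/m$. The first change is needed
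because $\log(\log\beta/\epsilon)$ can be negative for small $\beta$. The other
two are forced by the following lower bounds, which play no part in the proofs
of the theorems.

\begin{prop}\label{prop:lower}
\begin{enumerate}[label=(\alph*)]
\item For every target, step size and $\beta\ge1$, some $\beta$-warm start has
$\tmix\ge\log_4(\beta/2)$.
\item If $d=1$, $f(x)=mx^2/2$, $\tilde x=0$ and $h\le m\le\frac12$, some $2$-warm
start has $\tmix\ge\frac1{4mh}\log\frac1{2\epsilon}$.
\end{enumerate}
\end{prop}

Part (b) shows that the factor $1/m$ is necessary. To apply (a), fix $\epsilon$
and take $d=1$ and $f(x)=x^2/2+|x|^\alpha$. Since $f(t+x)\ge f(t)+f(x)$ for
$t,x\ge0$, we have $\Pi(|x|>t)\le e^{-t^\alpha}$. So \ref{B} holds with
$\tau(s)^\alpha=\max\{1,\log(1/s)\}$. As $\beta\to\infty$, both $\tau^\alpha$ and
$r^2$ have order $\log\beta$, while $\ell$ has order $\log\log\beta$. Hence the
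printed bounds are false if $c_A$ and $c_B$ are required to be uniform over all
$\beta$, and the factor $\tau^{\alpha-1}$ in Theorem~\ref{thm:B} cannot be
replaced by a smaller power of $\tau$.

\section{Proofs}
We state two lemmas, deduce the theorems from them, and then prove the lemmas.
In the setting of Theorem~\ref{thm:main}, put
\[
B=\{\|x\|<3R\},\qquad\nu=\Pi(\,\cdot\mid B).
\]
Since $s\le\frac13$, we have $\nu\le\frac32\Pi$.

\paragraph{Inequalities for log-concave measures.}
We use two classical consequences of the Pr\'ekopa--Leindler inequality. First,
if $A,A',E$ are Borel sets with $\frac12(A+A')\subset E$, then~\cite{Prekopa}
\begin{equation}\label{eq:prekopa}
\Pi(A)\,\Pi(A')\le\Pi(E)^2 .
\end{equation}
Second, a probability measure $\nu$ with an $m$-strongly convex potential on an
open convex set satisfies the log-Sobolev inequality (\cite{BE}; see
\cite[Section~3]{BL} for convex domains): for bounded Lipschitz $G$,
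\[
\nu(G^2\log G^2)-\nu(G^2)\log\nu(G^2)\le\frac2m\,\nu(\|\nabla G\|^2).
\]
Suppose that $G\ge0$ and $\nu(G)=1$. Jensen's inequality for $\log(1/G)$ under
the probability measure $G^2\nu/\nu(G^2)$ gives
$\nu(G^2\log G)\ge\nu(G^2)\log\nu(G^2)$. For such $G$, therefore,
\begin{equation}\label{eq:nash}
\Phi(\Var_\nu G)\le\frac2m\,\nu(\|\nabla G\|^2),\qquad
\text{where }\Phi(t)=(1+t)\log(1+t).
\end{equation}

\subsection{Overlap of MAO and regularization}

\begin{lem}\label{lem:overlap}
In the setting of Theorem~\ref{thm:main}, if $x,x'\in B$ and
$\|x-x'\|\le\sqrt h/4$, then
\[
\int\min\{w(x,y),w(x',y)\}\,dy\ge\frac18 .
\]
\end{lem}

\begin{lem}\label{lem:smooth}
Let $B\subset\R^d$ be open and $\delta>0$. Let $u,g:B\to[0,\infty)$ be bounded
functions such that
\begin{equation}\label{eq:twopoint}
|u(x)-u(x')|\le g(x)+g(x')\qquad\text{whenever }\|x-x'\|\le2\delta .
\end{equation}
Then there is a bounded Lipschitz function $F\ge0$ on $B$ with $|F-u|\le g$
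everywhere and $\|\nabla F\|\le2g/\delta$ almost everywhere.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Two consequences of the choice of $R$.}
Let $A=\{\|x\|\le R\}$. The midpoint of a point of $A$ and a point of $B^c$ has
norm at least $R$, so \eqref{eq:prekopa} gives $(1-s)\Pi(B^c)\le s^2$. (This is
Borell's argument~\cite{Borell}.) Next, translate $A$ by a vector of length
$2R$. The translate has mass at most $s$, and $0\le f\le\frac92LR^2$ on both
balls, so $s\ge e^{-9LR^2/2}(1-s)$. Since $s=\epsilon^2/(3\beta)$, these two
bounds yield
\begin{equation}\label{eq:ball}
\beta^2\,\Pi(B^c)\le\epsilon^2/6,\qquad\log\beta\le\tfrac92LR^2\le1/h .
\end{equation}

\paragraph{Regularizing the density.}
Choose a version $u_0$ of $d\mu_0/d\Pi$ with values in $[0,\beta]$. By
reversibility $d\mu_n/d\Pi=u_n:=P^nu_0$, which also has values in $[0,\beta]$.
The variances $v_n=\Var_\Pi u_n$ are nonincreasing, and
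$1+v_n=\Pi(u_n^2)\le\beta$. Fix $n$ with $v_n>\epsilon^2$, and set
\[
u=u_n,\qquad\Delta=v_n-v_{n+1},\qquad g(x)=8\int|u(y)-u(x)|\,w(x,y)\,dy .
\]
We have $\Delta=\langle u,(I-P^2)u\rangle\ge\langle u,(I-P)u\rangle$, so
\eqref{eq:dirichlet} and Cauchy--Schwarz give $\Pi(g^2)\le256\Delta$. The
symmetry of $\pi(x)w(x,y)$ gives $\Pi(g)\le16\,\Pi(u)=16$.

Integrate the inequality $|u(x)-u(x')|\le|u(y)-u(x)|+|u(y)-u(x')|$ against
$\min\{w(x,y),w(x',y)\}\,dy$. By Lemma~\ref{lem:overlap}, this proves
\eqref{eq:twopoint} on $B$ with $\delta=\sqrt h/8$. Lemma~\ref{lem:smooth} now
provides $F\ge0$ with
\begin{equation}\label{eq:F}
\nu\big((F-u)^2\big)\lesssim\Delta,\qquad
\nu(\|\nabla F\|^2)\lesssim\Delta/h,\qquad
\nu(F)\le\tfrac32\Pi(u+g)\le26 .
\end{equation}

\paragraph{Contraction.}
The function $G=1+(F-\nu(F))/26$ is nonnegative and has $\nu(G)=1$. Let
$W=\Var_\nu G$. By \eqref{eq:ball},
\[
v_n\le\Pi\big((u-\nu(u))^2\big)\le\Var_\nu u+\beta^2\Pi(B^c)
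\le2\Var_\nu F+2\nu\big((F-u)^2\big)+\frac{v_n}6 ,
\]
so $v_n\lesssim\max\{W,\Delta\}$. From \eqref{eq:nash}, \eqref{eq:ball} and
\eqref{eq:F}, together with $1+\Delta\le\beta$, we get
\[
\Phi(W)\lesssim\frac{\Delta}{mh},\qquad
\Phi(\Delta)\le\Delta(1+\log\beta)\lesssim\frac{\Delta}{mh}.
\]
The function $\Phi$ is increasing, and $\Phi(Kt)\le K^2\Phi(t)$ for $K\ge1$.
Hence $\Delta\ge c\,mh\,\Phi(v_n)$ for a universal $c\in(0,1)$. By concavity of
the logarithm,
\[
\log(1+v_{n+1})\le\log(1+v_n)-\frac{\Delta}{1+v_n}\le(1-cmh)\log(1+v_n).
\]
If $v_n>\epsilon^2$, this contraction holds at every earlier step too, so
\[
\epsilon^2/2\le\log(1+v_n)\le e^{-cmhn}\log\beta .
\]
It follows that $\tmix\le1+(\log2+2\ell)/(cmh)$. This is $\lesssim\ell/(mh)$,
because $mh\le1$ and $\ell\ge\log\log3>0$.\qed

\subsection{Proof of Theorem~\ref{thm:B}}
Apply Theorem~\ref{thm:main} with $R=\tau d^{1/\gamma}\ge1$ and
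$L=2\max\{1,K_2\}(4R)^{\alpha-2}$. Both $dR^{\alpha-2}$ and $R^\alpha$ are at most
$\tau^\alpha d^{\omega_0}$. With $c_2=50\cdot4^\alpha\max\{1,K_2\}$ we therefore
have $200L(d+R^2)\le c_2\tau^\alpha d^{\omega_0}\le1/h$.\qed

\subsection{Proof of Theorem~\ref{thm:A}}
Strong convexity gives $\frac{d}{dt}f(tx)\ge mt\|x\|^2$ for $t\ge0$, and so
$f(x)\ge f(x/2)+3m\|x\|^2/8$. A change of variables then shows that
$\int e^{3m\|x\|^2/8}\,d\Pi\le2^d$. Since $r^2d\ge d+\log(1/s)$, Markov's
inequality gives
\[
\Pi\big(\|x\|>2r\sqrt{d/m}\big)\le2^de^{-3r^2d/2}\le s .
\]
Thus \ref{B} holds with $\gamma=2$ and $\tau=2r/\sqrt m$. In this case
$\omega=\alpha-1$ and $\omega_0=\alpha/2$, and Theorem~\ref{thm:B} gives the
claim with $c_1=(4/m)^{\alpha/2}c_2$.\qed

\subsection{Proof of Lemma~\ref{lem:overlap}}
We may assume that $V(x)\le V(x')$. Consider the half ball
\[
H=\{y:\ \|y-x\|^2\le1/L,\ \ \langle\nabla V(x),y-x\rangle\le0\}.
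\]
Since $\nabla f$ is $L$-Lipschitz on $H$ and $V-f$ is concave, we have
$V\le V(x)+\frac12$ on $H$. So a proposal in $H$, whether made from $x$ or from
$x'$, is accepted with probability at least $e^{-1/2}>\frac12$.

Let $N=\mathcal N(x,2hI_d)$. Symmetry and Markov's inequality give
$N(H)\ge\frac12(1-2hdL)$. By Pinsker's inequality, Gaussians with covariance
$2hI_d$ and means $a,b$ are within $\|a-b\|/\sqrt{8h}$ in total variation. Using
$\|x-\tilde x\|\le4R$, we obtain
\begin{align*}
\int_H\min\{q(x,y),q(x',y)\}\,dy
&\ge N(H)-\|N-Q_x\|_{\mathrm{TV}}-\|Q_x-Q_{x'}\|_{\mathrm{TV}}\\
&\ge\frac12-hdL-R\sqrt{2h}-\frac{\|x-x'\|}{\sqrt{8h}}\\
&\ge\frac12-\frac1{200}-\frac1{10}-\frac1{10}>\frac14 .
\end{align*}
Multiplying by the bound $\frac12$ on the acceptance probability proves the
lemma.\qed

\subsection{Proof of Lemma~\ref{lem:smooth}}
For $x\in B$ and $t\ge0$ define
\[
M_t(x)=\inf\{u(x')+g(x'):\ x'\in B,\ \|x'-x\|\le t\},\qquad
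F(x)=\frac1\delta\int_0^\delta M_t(x)\,dt .
\]
The integrand is nonnegative, bounded and monotone in $t$. For $t\le2\delta$,
\eqref{eq:twopoint} and the choice $x'=x$ give
\[
u(x)-g(x)\le M_t(x)\le u(x)+g(x),
\]
so $|F-u|\le g$. Let $z\in B$ with $\eta=\|z-x\|\le\delta$. Inclusion of balls
gives $M_t(z)\ge M_{t+\eta}(x)$, and hence
\[
F(x)-F(z)\le\frac1\delta\int_0^\delta\big(M_t(x)-M_{t+\eta}(x)\big)\,dt
=\frac1\delta\int_0^\eta\big(M_t(x)-M_{t+\delta}(x)\big)\,dt
\le\frac{2g(x)}{\delta}\,\eta .
\]
The same holds with $x$ and $z$ exchanged. As $g$ and $F$ are bounded, $F$ is
Lipschitz, and so differentiable almost everywhere. At a point $x$ of
differentiability, letting $z\to x$ along $-\nabla F(x)$ gives
$\|\nabla F(x)\|\le2g(x)/\delta$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}
(a) Take $u_0=\beta\mathbf 1_S$ with $\Pi(S)=1/\beta$. Laziness gives
$u_n\ge2^{-n}u_0$, so $1+v_n\ge4^{-n}\beta$. At the mixing time the left side is
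at most $2$.

(b) Take $u_0=1+\phi$ with $\phi(x)=\sin(\sqrt m\,x)$. In $L^2(\Pi)$ we have
$\|\phi\|^2=(1-e^{-2})/2\ge\frac38$. Since $\phi$ is $\sqrt m$-Lipschitz and
$w\le q$, \eqref{eq:dirichlet} gives
\[
\langle\phi,(I-P)\phi\rangle\le\frac m4\Big(2h+\frac{h^2}m\Big)\le2mh\|\phi\|^2 .
\]
Jensen's inequality for the spectral measure of $\phi$ now yields
$\sqrt{v_n}=\|P^n\phi\|\ge(1-2mh)^n\|\phi\|\ge\frac12e^{-4mhn}$.\qed

\section{Discussion}
The proof uses three properties of MAO: reversibility, laziness and the overlap
of Lemma~\ref{lem:overlap}. The doubly logarithmic dependence on $\beta$ comes
from the last bound in \eqref{eq:F}, which says that the regularized density
keeps bounded mass however large its variance is. We have shown that the power
of $\tau$ in Theorem~\ref{thm:B} is optimal. We make no such claim for the
exponent $\omega_0$ of the dimension, or for the power of $r$ in
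Theorem~\ref{thm:A} when $\alpha>2$.

\end{document}
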